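# Periodic and Chaotic Attractors of Gradient Descent in Rank-1 Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on rank-1 matrix factorization at normalized step sizes $1<\eta<2$, where every minimizer is unstable. Moon (2026) proved that almost every trajectory starting in an explicit ellipsoid approaches a balanced segment, and identified its limit for $\eta<\sqrt5-1\approx1.236$. We identify the limit, on the same ellipsoid, for an open dense set of step sizes in the whole interval $(1,2)$: it is an attracting cycle.

We also treat chaotic step sizes. For almost every Collet–Eckmann step size in $(1,2)$, almost every trajectory from the ellipsoid is exponentially asymptotic to an orbit of a cubic map. It equidistributes according to an absolutely continuous measure on the segment, unique up to sign, and has a positive Lyapunov exponent. The two cases together cover almost every $\eta\in(1,\,3\sqrt3/2-1)$.

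## 1 Introduction

Let $X\in\mathbb R^{m\times n}$ have rank one, with $m,n\ge2$. We consider gradient descent (GD) with step size $\eta$ on
$$
\min_{A\in\mathbb R^n,\ B\in\mathbb R^m}\ \mathcal R(A,B)=\tfrac12\|BA^\top-X\|_F^2 .
$$
Write $\sigma$ for the nonzero singular value of $X$. Large steps below $1/\sigma$ still permit convergence and tend to balance the factors (Wang et al., 2022). Above $1/\sigma$ no minimizer is stable, and the question is what a typical trajectory does instead.

The closest answer is due to Moon (2026), who builds on the scalar analysis of Liang and Montúfar (2025). For $1<\eta\sigma<2$, a monotone state parameter drives almost every trajectory from an explicit ellipsoid toward a segment on which GD acts as a cubic map. Internal chain transitivity then gives a period-2 limit when $\eta\sigma<\sqrt5-1$.

Chain transitivity cannot settle the rest of the range. Once the cubic has positive entropy, it has uncountably many chain transitive sets, and one must decide which are seen by a typical initialization. Convergence to the segment does not decide this. Chaos amplifies small perturbations, and near a critical point of the cubic the perturbation can dominate the dynamics.

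We transfer the measurable dynamics of the cubic to the full system. The main task is to exclude very close returns to the critical points. We differentiate the trajectory with respect to the step size and show that infinitely many close returns would force infinitely many at which this derivative is nearly maximal. A count of complex critical points shows that this happens only on a null set. Theorem 2 states the result, and Appendix G compares it with earlier work.

## 2 Preliminaries

"Null" and "almost every" refer to Lebesgue measure. We write $\mathbb D(y,r)$ for an open disc in $\mathbb C$. The constant $C$ may change from line to line.

### 2.1 Reduction to four variables

Dividing the factors by $\sqrt\sigma$ and replacing $\eta\sigma$ by $\eta$, we assume $\sigma=1$. Throughout, $1<\eta<2$. In singular-vector coordinates the off-signal parts of $A$ and $B$ stay on fixed lines. With signal coordinates $a,b$ and off-signal coordinates $u,v$, GD reads
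$$
\begin{aligned}
a^+&=(1-\eta(b^2+v^2))a+\eta b, & u^+&=(1-\eta(b^2+v^2))u,\\
b^+&=(1-\eta(a^2+u^2))b+\eta a, & v^+&=(1-\eta(a^2+u^2))v .
\end{aligned}
$$
Null sets of $\mathbb R^4$ pull back to null sets of $\mathbb R^{m+n}$, so it suffices to study this map.

### 2.2 Recent results on rank-1 factorization

Moon's certificate is
$$
I(\delta;a,b,u,v)=\delta(a^2+b^2+u^2+v^2)-\delta^2ab+\delta^2-4 .
$$
An initialization is **certified** if $I(\eta;\cdot)<0$. The **terminal set** is $\{(a,a,0,0):a^2\le2\}$. Outside it, the **state** of a point is the unique root $\delta\in(0,2)$ of $I$. On it, the state is $2$.

**Theorem 1** (Moon, 2026, Proposition 2 and Theorem 2). *Let $1<\eta<2$.*

*(1) A GD step does not decrease a state larger than $\eta$.*

*(2) For almost every certified initialization, the distance to the terminal set tends to zero.*

*(3) If $\eta<\sqrt5-1$, almost every certified trajectory converges to one of two balanced period-2 orbits.*

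### 2.3 Coordinates along the terminal set

Put $\mu=1+\eta$ and
$$
x=\sqrt{\eta/\mu}\;\frac{a+b}2,\qquad w=\sqrt{\eta/\mu}\;(a-b,u,v),\qquad z=(x,w).
$$
The GD map $F$ is then polynomial in $(\eta,z)$, of degree three in $z$, and
$$
F(x,w)=\bigl(g(x),\,N(x)w\bigr)+O(|w|^2),\qquad g(x)=\mu x(1-x^2). \tag{1}
$$
Here $N=\operatorname{diag}(N_1,N_2,N_2)$, with $N_1=1-\eta+\mu x^2$ and $N_2=1-\mu x^2$. Since $\det DF(0)=1-\eta^2\ne0$, the map $F$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. We may therefore discard any initial part of a trajectory when proving an almost-everywhere statement.

The terminal set is $K\times\{0\}$, where $K=\{x:h(x)\ge0\}$ and $h(x)=2\eta-\mu x^2$. We identify it with $K$. The fixed points of $g$ form $\Pi=\{0,\pm\sqrt{\eta/\mu}\}$, and all are repelling. The critical points are $\pm c$ with $c=1/\sqrt3$. We write
$$
\mathrm d(x)=\min(|x-c|,|x+c|),\qquad V_r=\{x\in\mathbb C:\mathrm d(x)<r\},
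$$
and note that $|g'(x)|\ge\mathrm d(x)$.

Direct expansion gives
$$
h\circ g=N_1^2h+2(2-\eta)(\eta-\mu x^2)^2=N_2^2h+\eta(2-\eta)\mu x^2 .
$$
Hence $g(K)\subset\operatorname{int}K$, and
$$
\Theta(x):=\|N(x)\|\,\left|\frac{h(x)}{h(g(x))}\right|^{1/2}\le1\quad\text{on }K,\quad\text{with equality exactly on }\Pi. \tag{2}
$$

Let $\mathcal B_\eta$ be the set of initializations with $\operatorname{dist}(z_t,K)\to0$. By Theorem 1, it contains almost every certified initialization.

## 3 Gradient Descent Dynamics Beyond the Period-2 Window

### 3.1 Regular and Collet–Eckmann step sizes

A step size is **regular** if $g$ has a cycle whose multiplier has modulus less than one. It is **Collet–Eckmann (CE)** if
$$
\liminf_{n\to\infty}\tfrac1n\log|(g^n)'(g(c))|>0 .
$$
Let $\eta_*=3\sqrt3/2-1\approx1.598$. This is the largest step size for which $g$ preserves $[0,1]$. Beyond it, the signal coordinates can change sign repeatedly.

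A point is **generic** for a measure if the empirical measures of its orbit converge weakly to that measure. The next proposition collects consequences of known one-dimensional theory (Appendix A).

**Proposition 1.** *(1) The regular step sizes are open and dense in $(1,2)$.*

*(2) Almost every $\eta\in(1,\eta_*)$ is regular or CE. The CE step sizes have positive measure in both $(1,\eta_*)$ and $(\eta_*,2)$.*

*(3) If $\eta$ is CE, then $g$ has an absolutely continuous invariant probability measure $\nu_\eta$ such that almost every point of $K$ is generic for $\nu_\eta$ or for its reflection.*

### 3.2 From the cubic to the full dynamics

The transfer has five steps, proved in Appendices B–F respectively. Regular step sizes need only the first.

**Step 1. Exclusion of expanding sets.** Call a compact set $\Lambda\subset K$ **expanding** if $g(\Lambda)\subset\Lambda$ and $|(g^n)'|\to\infty$ uniformly on $\Lambda$.

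**Proposition 2.** *An expanding set $\Lambda$ has zero length, and the initializations with $\operatorname{dist}(z_t,\Lambda)\to0$ form a null set.*

**Step 2. Transverse decay.** By (2), the contraction of $w$ stalls near $\Pi$, so we measure time by the steps spent elsewhere.

Cover $(1,2)$ by countably many short compact intervals, each lying on one side of $3/2$, and fix one of them, $\Sigma$. Choose a compact interval $J$ with $g(K)\subset\operatorname{int}J$ and $J\subset\operatorname{int}K$ for all $\eta\in\Sigma$. Fix a small $\ell>0$. A time $t$ is **idle** if $\operatorname{dist}(x_t,\Pi)\le\ell$, and **active** otherwise. Set
$$
\tau_t=\#\{j<t: j\text{ is active}\}.
$$
Choose $\gamma>0$ so that $\Theta\le e^{-3\gamma}$ on the active part of $J$ for all $\eta\in\Sigma$.

Let $Z$ be the finite zero set of $\det DF(x,0)=g'N_1N_2^2$. We call $\eta$ **nonresonant** if $g^n(Z)$ is disjoint from $Z\cup\Pi$ for every $n\ge1$.

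**Proposition 3.** *(1) Every trajectory in $\mathcal B_\eta$ satisfies $|w_t|=O(e^{-\gamma\tau_t})$.*

*(2) All but countably many $\eta$ are nonresonant. For these, almost every trajectory in $\mathcal B_\eta$ satisfies $\log t=o(\tau_t)$.*

The last relation makes $\sum_te^{-\alpha\tau_t}$ finite for every $\alpha>0$. Call a pair $(\eta,z_0)$ **$\kappa$-admissible** if all $x_t$ lie in $J$, the sum $\sum_te^{-\gamma\tau_t}$ is finite, and
$$
|w_0|\sum_{t\ge0}e^{-\gamma\tau_t}\le\kappa .
$$
For any $\kappa>0$, a trajectory satisfying both parts of Proposition 3 becomes $\kappa$-admissible after an initial part is discarded. We always take $\kappa\le\kappa_0$, a small constant fixed in Appendix C.

**Step 3. Close returns force crossings.** For a $\kappa$-admissible pair, a dot denotes the derivative in the direction $(\dot\eta,\dot x_0,\dot w_0)=(\kappa,1,0)$. Put $M_t=\max_{j\le t}|\dot x_j|$. A time $t$ is an **$L$-crossing** if
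$$
\mathrm d(x_t)\le e^{-\tau_t/L}\qquad\text{and}\qquad|\dot x_t|\ge M_t/L .
$$

**Proposition 4.** *Let $\eta$ be CE and $\alpha>0$. There is an integer $L$, independent of $\kappa>0$, with the following property. If a $\kappa$-admissible trajectory has $\log t=o(\tau_t)$, and $\mathrm d(x_t)\le e^{-\alpha\tau_t}$ infinitely often, then it has infinitely many $L$-crossings.*

**Step 4. Crossings are rare.**

**Proposition 5.** *Let $\eta_0\in\Sigma$ be CE and nonresonant, and let $L\ge1$. There is $\kappa>0$ such that almost every $\kappa$-admissible pair $(\eta,z_0)\in\Sigma\times\mathbb R^4$ with $|\eta-\eta_0|<\kappa$ has only finitely many $L$-crossings.*

**Step 5. Shadowing by a typical orbit.**

**Proposition 6.** *Let $\eta$ be CE and let $E\subset K$ have zero length. For almost every $z_0\in\mathcal B_\eta$ with $\log t=o(\tau_t)$ and $\log\mathrm d(x_t)=o(\tau_t)$, there are $T$ and $y\in K\setminus E$ such that*
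$$
|z_t-(g^{t-T}(y),0)|=O(e^{-\gamma\tau_t/2}),\qquad\liminf_{t\to\infty}\tfrac1t\log\|DF^t(z_0)\|>0 .
$$

### 3.3 The limiting dynamics

**Theorem 2.** *Consider GD for rank-1 matrix factorization with $\sigma=1$ and $1<\eta<2$.*

*(1) For every regular $\eta$, there is an attracting cycle $\mathcal O\subset K$ such that the $\omega$-limit set of almost every certified trajectory is $\mathcal O$ or $-\mathcal O$.*

*(2) For almost every CE step size $\eta$, almost every certified trajectory has the following properties:*

- *there are $T$ and $y\in K$ such that $|z_t-(g^{t-T}(y),0)|\to0$ exponentially;*
- *the measures $\frac1t\sum_{j<t}\delta_{z_j}$ converge weakly to $\nu_\eta$ or to its reflection;*
- *$\liminf_t\frac1t\log\|DF^t(z_0)\|>0$.*

*(3) The step sizes in (1) are open and dense in $(1,2)$. Those in (2) have positive measure on both sides of $\eta_*$. Together they contain almost every $\eta\in(1,\eta_*)$.*

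*Assertions (1) and (2) hold, more generally, for almost every initialization in $\mathcal B_\eta$.*

*Proof.* (1) An attracting cycle $\mathcal O$ attracts a critical point, so it lies in $K$. Since $g$ is odd, $\mathcal O\cup-\mathcal O$ attracts both critical points, and $g$ is a hyperbolic polynomial. The points of $K$ not attracted to these cycles therefore form an expanding set $\Lambda$.

The cycles avoid $\Pi$. Multiplying (2) around them shows that their transverse multipliers have modulus less than one, so their basins in $\mathbb R^4$ are open. A trajectory in $\mathcal B_\eta$ thus either converges to one of them or has all its limit points in $\Lambda$. Proposition 2 excludes the second case almost surely.

(2) For each integer $L$, countably many of the intervals $|\eta-\eta_0|<\kappa$ from Proposition 5 cover the nonresonant CE step sizes in $\Sigma$. Remove the corresponding null sets, together with all their iterated preimages under $(\eta,z)\mapsto(\eta,F(z))$. By Fubini's theorem, for almost every $\eta$ we have removed a null set of initializations.

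Fix such an $\eta$ that is CE and nonresonant, and a remaining trajectory in $\mathcal B_\eta$ with $\log t=o(\tau_t)$. Suppose that $\mathrm d(x_t)\le e^{-\alpha\tau_t}$ infinitely often for some $\alpha>0$. This persists when an initial part is discarded. Take $L$ from Proposition 4, then an interval of the $L$-th cover containing $\eta$, with its constant $\kappa$. A late iterate is $\kappa$-admissible and has infinitely many $L$-crossings, so the trajectory was removed. This contradiction gives $\log\mathrm d(x_t)=o(\tau_t)$.

Apply Proposition 6 with $E$ the exceptional set of Proposition 1(3). This gives the empirical measures and the positive exponent. Only the points of $\Pi$ stay idle forever under $g$, so $\nu_\eta$ gives positive mass to the open active set. Hence $\liminf\tau_t/t>0$, and the shadowing is exponential.

(3) This is Proposition 1(1)–(2). ∎

In both cases the time average of the loss converges to a positive number that is the same for almost every certified initialization. In case (2) it equals $\frac12\int(1-\mu x^2/\eta)^2\,d\nu_\eta$.

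**Remark** (What is not covered). The step sizes in $(\eta_*,2)$ that are neither regular nor CE form a nowhere dense set. We do not prove that this set is null. That question concerns the cubic $g$ alone.

## 4 Conclusion

Both the periodic and the chaotic attractors of the balanced cubic govern almost every certified trajectory of rank-1 factorization, with no balance or alignment assumed at initialization. The state-dependent certificate supplies transverse decay, and varying the step size controls the returns to the critical points.

Two questions remain. A regular-or-CE dichotomy for the odd cubic on $(\eta_*,2)$ would extend the classification to almost every $\eta\in(1,2)$. It is also open whether Theorem 2(2) holds at every CE step size.

## A The reduced cubic

If $\eta$ is CE, all cycles of $g$ in $\mathbb C$ are repelling, and $K$ lies in the Julia set (Graczyk and Smirnov, 1998). We use four further known facts, with constants $\lambda>1$, $\beta_0>0$ and $C$ depending on $\eta$.

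**(F1) Exponential shrinking.** For $y\in K$, small $\rho$ and $n\ge0$, every component of $g^{-n}(\mathbb D(y,\rho))$ has diameter at most $C\rho^{\beta_0}\lambda^{-n}$.

For one fixed radius, see Przytycki et al. (2003). The factor $\rho^{\beta_0}$ follows by iterating the smaller disc forward a number of times proportional to $\log(1/\rho)$.

**(F2) Backward contraction.** For small $r$ and $n\ge1$, a component of $g^{-n}(V_{8r})$ that contains $c$ or $-c$ lies in $V_r$ (Rivera-Letelier, 2007, Theorem A).

**(F3) Backward CE condition.** If $y\in\mathbb C$ and $g^n(y)=\pm c$, then $|(g^n)'(y)|\ge1/C$ (Graczyk and Smirnov, 1998, Proposition 1). That result applies because both critical points are simple.

**(F4) Transversality.** For large $n$, $|\partial_\eta[g^n(c)]|\ge\lambda^n/C$.

Indeed, suppose all critical points of a polynomial $g$ are simple and satisfy $\sum_n|(g^n)'(g(c))|^{-1}<\infty$. Levin (2011, Theorem 2 and Comment 3) shows that, along any nondegenerate curve of monic centered polynomials, $\partial_\eta[g^n(c)]/(g^{n-1})'(g(c))$ has a nonzero limit for some critical point. Our family is linearly conjugate to $x^3+\mu x$, and its two critical points are symmetric.

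**Lemma 1.** *Let $\eta$ be CE. There is $C_0$ such that the following holds for small $r$. If $y\in K$ and $\mathrm d(g^j(y))\ge r$ for $0\le j<n$, then $|(g^n)'(y)|\ge r^{C_0}\lambda^n$. If also $\mathrm d(g^n(y))\le4r$, then the inverse branch of $g^n$ through $y$ is univalent on a disc of $V_{8r}$, and $|(g^n)'(y)|\ge1/C_0$.*

*Proof.* Take $\rho=r^{C_0}$, with $C_0$ so large that $C\rho^{\beta_0}<r$. By (F1), the pullbacks of $\mathbb D(g^n(y),\rho)$ along the orbit contain no critical point, and the last has diameter at most $\lambda^{-n}$. Cauchy's estimate for the inverse branch gives the first bound.

In the second case, each pullback of the disc of $V_{8r}$ contains a point outside $V_r$. By (F2) it contains no critical point. The Koebe distortion theorem and (F3) give the second bound. ∎

*Proof of Proposition 1.* (1) Attracting cycles persist, so the regular set is open. On an interval with no regular step size, $g^n(c)\ne\pm c$ for all $n\ge1$, so the kneading data are constant.

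Only countably many $\eta$ admit a real neutral cycle. Indeed, for each period this is an algebraic condition, and it fails for all large $\eta$, where both critical points escape.

Two real polynomials of the same degree with real simple critical points, bounded critical orbits, only repelling real cycles and equal kneading data are affinely conjugate (Kozlovski et al., 2007, with Shen, 2003). But $g'(0)=1+\eta$, the derivative at the midpoint of the critical points, is an affine invariant. So no such interval exists.

(2) For $\eta<\eta_*$, the maps $g|_{[0,1]}$ form an analytic unimodal family with negative Schwarzian derivative and a quadratic critical point. In such a family, if one parameter is regular, then almost every parameter is regular or CE (Avila and Moreira, 2003, Theorem A and Remark 3.2).

At $\eta_*$ we have $c\mapsto1\mapsto0$, so $\eta_*$ is CE. A CE parameter at which Levin's limit is nonzero for every critical point is a two-sided density point of CE parameters (Gao and Shen, 2014, Main Theorem).

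(3) A CE interval map with critical points of equal order and only repelling cycles has an ergodic absolutely continuous invariant probability $\nu_\eta$ (Bruin et al., 2003). For the basin we use a density argument of the kind in Blokh and Lyubich (1991).

Let $E=-E$ be a forward invariant subset of $K$ of positive length. The points that never enter $V_r$ form an expanding set by Lemma 1, so they are null by Proposition 2. Hence $E$ has a density point whose orbit enters every $V_r$ without hitting $\pm c$. Apply Lemma 1 and the Koebe theorem at the first entry, and let $r\to0$. This shows that $c$ is a density point of $E$.

Consequently two such sets cannot be disjoint. The points generic for $\nu_\eta$ or its reflection form one such set. Its complement is also symmetric and forward invariant, so it is null. ∎

## B Exclusion of expanding sets

*Proof of Proposition 2.* The set $\Lambda$ contains no interval, since the iterates of that interval would grow without bound. Replacing $\Lambda$ by $g(\Lambda)$, we may assume $h>0$ on $\Lambda$. By (2), products of $N$ along orbits in $\Lambda$ are then bounded by some $C\ge1$.

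Choose $p$ with $|(g^p)'|\ge C+2$ on $\Lambda$. Choose $r$ so that $\|DF^p(z)-DF^p(y,0)\|\le1/2$ whenever $y\in\Lambda$ and $z\in\mathbb C^4$ is within $3r$ of $(y,0)$.

Consider a holomorphic graph of slope at most one over $\mathbb D(x,r)$, passing through a point $z=(x,w)$ within $r$ of $\Lambda$. Along it, the derivative of the first coordinate of $F^p$ is within $1$ of a constant of modulus at least $C+2$. The derivative of the remaining coordinates is at most $C+1$. So the image contains a graph of the same kind through $F^p(z)$, and horizontal distances at least double.

By compactness there is $r'\in(0,r)$ such that every real interval of length $r$ contains one of length $r'$ at distance more than $r'$ from $\Lambda$. Let $Y$ be the set of points whose entire trajectory stays within $r'$ of $\Lambda$.

Take $z_0\in Y$ and iterate the horizontal disc through it. We obtain real univalent inverse branches $\psi_k$ of $x_0\mapsto x_{kp}$ on $\mathbb D(x_{kp},r)$, with $|\psi_k'|\le2^{-k}$. By the Koebe theorem, $Y$ omits a fixed fraction of $\psi_k((x_{kp}-r/2,x_{kp}+r/2))$.

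Thus $Y$ has no density point on any horizontal line. The line $w=0$ gives the first claim. Fubini's theorem and preimages give the second. ∎

## C Transverse decay

*Proof of Proposition 3(1).* Eventually $x_t\in J$, and we may assume $w_t\ne0$. The equation $I=0$ for the state is
$$
\delta\,\frac\mu\eta|w|^2=(2-\delta)(2+\delta-\delta ab).
$$
Since $ab$ stays below a constant smaller than $2$, we get $\delta_t\to2$ and
$$
2-\delta_t=(1+o(1))\,\mu|w_t|^2/h(x_t).
$$
By Theorem 1(1), $2-\delta_t$ is eventually nonincreasing. By (1), a late active step multiplies it by at most $\Theta(x_t)^2+o(1)\le e^{-2\gamma}$. ∎

**Lemma 2.** *Let $\eta_0$ be nonresonant and $k\ge1$. If $\rho$, $|\eta-\eta_0|$ and $\sup_t|w_t|$ are small enough, then any two visits of $x_t$ to the $\rho$-neighborhood of $Z$ are separated by at least $k$ active times.*

*Proof.* At $\eta_0$, the orbit of a point of $Z$ never lands on the repelling set $\Pi$, so it is active infinitely often. It also never returns to $Z$. Apply continuity up to its $k$-th active time after the start. ∎

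*Proof of Proposition 3(2).* In the variable $Y=\mu x^2$, the cubic is $Y\mapsto Y(\mu-Y)^2$. The sets $Z$ and $\Pi$ become $\{\mu/3,\eta-1,1\}$ and $\{0,\eta\}$. The first images of $Z$ are $4\mu^3/27$, $4(\eta-1)$ and $\eta^2$, and all later images are polynomials in $\eta$ of degree at least three. Every resonance is therefore a nontrivial polynomial equation in $\eta$.

Fix a nonresonant $\eta$. It suffices to treat trajectories in $\mathcal B_\eta$ that stay in $Q=J\times\{|w|\le r\}$, for a small $r$. The idle part of $Q$ consists of three boxes.

If $\Sigma\subset(1,3/2]$, we may ignore the box at the origin. In that case $|g|<1$ on $K$, so we can take $J\subset(-1,1)$, where $0$ is the only zero of $g$. For small $\ell$ and $r$, a trajectory that leaves this box never returns. One that never leaves converges to $0$, which Proposition 2 excludes almost surely.

Let $d\mathfrak m=|uv|^{-\beta}dz$ with $0<\beta<1$. Since $u^+/u$ and $v^+/v$ are polynomials, the Jacobian $\mathcal J$ of $F$ with respect to $\mathfrak m$ is at least $|\det DF|/C$ on $Q$. At the origin it equals $\eta^2-1$, which exceeds $1$ for $\eta\ge3/2$. At the other two points of $\Pi$ it equals $(2\eta-1)(\eta-1)^{2-2\beta}$, which exceeds $1$ for $\beta$ near $1$.

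Hence, for small $\ell$ and $r$, the map $F$ is injective on the union of the retained boxes, and $\mathcal J\ge\chi^2$ there for some $\chi>1$. Define $G=\chi$ on these boxes, $G=c_1|\det DF|$ on the active part of $Q$, and $G=0$ elsewhere. By Bézout's theorem a point has at most $81$ nondegenerate preimages. So, for small $c_1>0$,
$$
\sum_{F(z)=z'}G(z)/\mathcal J(z)\le1\quad\text{for almost every }z' .
$$
For small $q>0$, the function $\psi=|\det DF|^{-q}\mathbf 1_Q$ is $\mathfrak m$-integrable by Hölder's inequality. Changing variables $t$ times gives
$$
\int G(z_0)\cdots G(z_{t-1})\,\psi(z_t)\,d\mathfrak m(z_0)\le\int\psi\,d\mathfrak m .
$$
By Borel–Cantelli, the integrand is eventually at most $t^2$ for almost every $z_0$. Put
$$
H_t=\sum_{j<t,\ j\text{ active}}\bigl(1+\bigl|\log|\det DF(z_j)|\bigr|\bigr)\ge\tau_t .
$$
Taking logarithms,
$$
(t-\tau_t)\log\chi-q\log|\det DF(z_t)|\le CH_t+2\log t .
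$$
Thus $t\le CH_t$ and $H_{t+1}\le CH_t$ for large $t$. In particular $\tau_t\to\infty$.

Given $k$, take $\rho$ from Lemma 2. At late active times outside the $\rho$-neighborhood of $Z$, the increment of $H$ is bounded. There are at most $\tau_t/k+O(1)$ other active times before $t$. Therefore $H_t=O(\tau_tC^{\tau_t/k})$, with $C$ independent of $k$. Letting $k\to\infty$ gives $\log t=o(\tau_t)$. ∎

We also need decay for nearby complex trajectories, where the certificate is unavailable.

**Lemma 3.** *There are $r_0,\kappa_0,C$ with the following property. Let $(\eta,z_0)$ be $\kappa$-admissible with $\kappa\le\kappa_0$. Let $\tilde z_j$ be a complex trajectory with step size $\tilde\eta$, such that $\tilde w_0=w_0$, $|\tilde\eta-\eta|\le r_0$, and $|\tilde x_j-x_j|\le r_0$ for $j<t$. Then, for $i\le k\le t$,*
$$
|\tilde w_k|\le C|w_0|e^{-\gamma\tau_k},\qquad\|N(\tilde x_{k-1})\cdots N(\tilde x_i)\|\le C .
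$$

*Proof.* Evaluate $N,h,\Theta$ at the step size $\tilde\eta$, and assume inductively that $\sum_{j<t}|\tilde w_j|\le r_0$. One step multiplies $|\tilde w_j|/|h(\tilde x_j)|^{1/2}$ by at most $\Theta(\tilde x_j)+C|\tilde w_j|$. At active times of the real trajectory, $\Theta(\tilde x_j)\le e^{-2\gamma}$.

At idle times, let $d_j$ be the distance from $\tilde x_j$ to the fixed points of the cubic with parameter $\tilde\eta$. The function $\Theta$ is Lipschitz in $(\eta,x)$, is at most $1$ on the real trajectory, and equals $1$ at those fixed points. Hence $\Theta(\tilde x_j)\le1+C\min(r_0,d_j)$.

Repulsion gives $d_j\le\vartheta d_{j+1}+C|\tilde w_j|$ with $\vartheta<1$. Iterating backward from the end of a run of idle times shows that $\sum\min(r_0,d_j)\le C\sqrt{r_0}$ over the run.

The interval $[i,k)$ meets at most $1+\tau_k-\tau_i$ runs. For small $r_0$, the product of the factors over $[i,k)$ is therefore at most $Ce^{-\gamma(\tau_k-\tau_i)}$. This gives both bounds. It also gives $\sum_{j\le t}|\tilde w_j|\le C\kappa\le r_0$, which closes the induction. ∎

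Differentiating (1) in the direction of Step 3 gives
$$
\dot w_{j+1}=N(x_j)\dot w_j+O\bigl(|w_j|(M_j+|\dot w_j|)\bigr).
$$
The products of $N$ are bounded and $\sum|w_j|\le C\kappa$. Hence $|\dot w_t|\le M_t$ for small $\kappa_0$, and
$$
\dot x_{t+1}=g'(x_t)\dot x_t+\dot\eta\,(\partial_\eta g)(x_t)+O(|w_t|M_t). \tag{3}
$$
The same holds for the direction with $\dot\eta=0$.

## D Close returns force crossings

Write $P_{i,j}=\prod_{i\le k<j}|g'(x_k)|$.

**Lemma 4.** *Let $\eta$ be CE. There are $C_1\ge1$, $\lambda_1>1$ and $\alpha_0>0$ with the following property. Consider a trajectory with $x_t\in J$, $|w_t|=O(e^{-\gamma\tau_t})$ and $\tau_t\to\infty$. Let $0<\alpha\le\alpha_0$, let $i$ be large, and suppose $\mathrm d(x_j)>e^{-\alpha\tau_j}$ for $i\le j<t$. Then*
$$
P_{i,t}\ge e^{-C_1\alpha\tau_i}\lambda_1^{t-i}.
$$
*If also $\mathrm d(x_t)\le e^{-\alpha\tau_t}$, then $P_{i,t}\ge1/C_1$.*

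*Proof.* By (1) there is $b\in(0,1)$ such that $|x_{k+n}-g^n(x_k)|\le e^{-\gamma\tau_k}$ for large $k$ and $n\le b\tau_k$. Cut $[i,t)$ into successive blocks $[k,k+\lfloor b\tau_k\rfloor)$ and a final shorter block.

On a block of length $n$ starting at $k$, the clock is at most $2\tau_k$. For small $\alpha_0$, the product over the block is thus within a factor $2$ of $|(g^n)'(x_k)|$. By Lemma 1 it is at least $e^{-3C_0\alpha\tau_k}\lambda^n$. For a full block this exceeds $\lambda^{n/2}$. For the final block use $\tau_k\le\tau_i+t-i$. The first bound follows with $\lambda_1=\lambda^{1/4}$.

For the second bound, apply the second part of Lemma 1 to the final block with $r=\frac12e^{-\alpha\tau_t}$. ∎

**Lemma 5.** *Suppose that for $T\le i\le j<t$ we have $P_{i,j}\ge s_j$, $|g'(x_j)|\ge s_j$, and*
$$
|y_{j+1}-g'(x_j)y_j|\le Cs_j^3\max_{T\le k\le j}|y_k| .
$$
*If $\sum s_j$ is small enough in terms of $C$, then $\frac12P_{T,j}|y_T|\le|y_j|\le2P_{T,j}|y_T|$ for $T\le j\le t$.*

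*Proof.* If the bounds hold up to $j$, then $\max_{k\le j}|y_k|\le4|y_j|/s_j$. The relative error in the next step is then at most $4Cs_j$, and these errors have a small sum. ∎

*Proof of Proposition 4.* We may assume $\alpha\le\gamma$.

*Growth of the derivative.* Let $t$ be large with $\mathrm d(x_t)\le e^{-\alpha\tau_t}$. By symmetry suppose $x_t$ is near $c$. Put $c_j=g^j(c)$. Then $|x_{t+j}-c_j|\le C^{j+1}e^{-\alpha\tau_t}$.

Compare (3) with $\partial_\eta c_{j+1}=g'(c_j)\partial_\eta c_j+(\partial_\eta g)(c_j)$. Since $g'(c_0)=0$, the initial difference drops out, and
$$
|\dot x_{t+n}-\kappa\,\partial_\eta c_n|\le C^ne^{-\alpha\tau_t}M_{t+n}\qquad(n\ge1).
$$
Take $n=\lfloor b\tau_t\rfloor$, with $b\in(0,1)$ so small that $C^ne^{-\alpha\tau_t}\le1$. By (F4), $M_{t+n}\ge\kappa\lambda^n/C$.

Set $\beta=\frac b4\log\lambda$, which does not depend on $\kappa$. Since $\tau_{t+n}\le2\tau_t$, there are arbitrarily large $T$ with
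$$
|\dot x_T|=M_T\ge e^{\beta\tau_T}.
$$

*The next close return.* Fix $0<\alpha'\le\min(\alpha,\alpha_0)$ with $4C_1\alpha'\le\min(\beta,\gamma,\log\lambda_1)$. Let $t\ge T$ be the first time with $\mathrm d(x_t)\le e^{-\alpha'\tau_t}$.

We apply Lemma 5 to $y_j=\dot x_j$ with $s_j=e^{-C_1\alpha'\tau_j}$. The tail sums of $s_j$ are small because $\log j=o(\tau_j)$, and Lemma 4 bounds the products. By (3), the error at step $j$ is $O(1+s_j^3M_j)$. If the conclusion of Lemma 5 holds up to $j$, then
$$
M_j\ge\tfrac12e^{(\beta-C_1\alpha')\tau_T}\lambda_1^{j-T}\ge\tfrac12s_j^{-3}.
$$
The error is therefore $O(s_j^3M_j)$, and the conclusion extends step by step to $t$.

For $T\le i\le t$, Lemma 4 now gives $|\dot x_t|\ge\frac14P_{i,t}|\dot x_i|\ge|\dot x_i|/(4C_1)$. So $t$ is an $L$-crossing for any $L\ge\max(4C_1,1/\alpha')$. ∎

## E Crossings are rare

This appendix proves Proposition 5. Here $g$ denotes the cubic at $\eta_0$.

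### E.1 Pullbacks with small errors

An **$\varepsilon$-chain** is a sequence of connected sets $S_i,\dots,S_t\subset\mathbb C$, each meeting $J$, such that $g(S_j)$ lies within distance $\varepsilon$ of $S_{j+1}$.

**Lemma 6.** *For every small $\rho$ there are $0<\varepsilon<r<\rho/8$ such that every $\varepsilon$-chain has the following properties.*

*(1) If $\operatorname{diam}S_t\le\rho$, then $\operatorname{diam}S_j<r_0$ for all $j$.*

*(2) If $S_t\subset V_{2r}$, then $\operatorname{diam}S_j<\rho/2$ for all $j$, and each $S_j$ with $j<t$ that contains $c$ or $-c$ lies in $V_r$.*

*Proof.* Put $\phi(\rho)=C(3\rho)^{\beta_0}$, with the constants of (F1). Require $\rho<r_0$ and $\phi(\rho)<r_0$. Choose a small $r$ with $\phi(4r)<\rho/2$, and then $p$ with $\phi(\rho)\lambda^{-p}<r$.

By backward induction all the sets lie in $\mathbb D(0,2)$. So for small $\varepsilon$, the set $g^k(S_{j-k})$ is within $r$ of $S_j$ whenever $k\le2p$. By (F1), $\operatorname{diam}S_j\le\rho$ then implies $\operatorname{diam}S_{j-k}\le\phi(\rho)\lambda^{-k}$. Iterating gives $\operatorname{diam}S_j<r$ for all $j\le t-p$, which settles these indices.

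For the last $p$ indices, the same estimate gives (1). With $4r$ in place of $\rho$ it gives the diameter bound in (2). The remaining claim follows from (F2), since $g^{t-j}(S_j)\subset V_{8r}$. ∎

Take $\rho$ small enough for Lemma 2 with $k=2L$. Fix $r$ and $\varepsilon$ from Lemma 6, and take $\kappa$ small. By Fubini's theorem it suffices to work on one line
$$
\zeta\mapsto(\eta,x_0,w_0)=(\eta_1+\kappa\zeta,\ \zeta,\ w_0).
$$
Let $Y$ be the set of real $\zeta$ giving $\kappa$-admissible pairs with $|\eta-\eta_0|<\kappa$. The functions $x_j$ and $e_j=x_{j+1}-g\circ x_j$ are polynomials in $\zeta\in\mathbb C$, and $x_j'=\dot x_j$.

**Lemma 7.** *Let $\Gamma\subset\mathbb C$ be path-connected, meet $Y$, and satisfy $\operatorname{diam}x_t(\Gamma)\le\rho$. Then $\operatorname{diam}\Gamma<r_0$, and $|e_j|\le\varepsilon/3$ on $\Gamma$ for all $j<t$.*

*Proof.* Follow a path in $\Gamma$ from $\theta\in Y$. As long as $|x_j-x_j(\theta)|\le r_0$ for all $j\le t$, Lemma 3 gives $|e_j|\le C\kappa\le\varepsilon/3$. The images of the path so far then form an $\varepsilon$-chain, so Lemma 6(1) makes the assumed inequalities strict. They therefore hold along the whole path. The sets $x_j(\Gamma)$ thus form an $\varepsilon$-chain, and $\Gamma=x_0(\Gamma)$. ∎

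### E.2 Ancestry of critical points

All zeros and critical points are counted with multiplicity, and we assume $Y\ne\emptyset$.

For each $j$, interpolate by $p_s=g\circ x_j+se_j$ with $0\le s\le1$. No $p_s$ is constant. Otherwise Lemma 7, applied along paths from $Y$, would keep $x_{j+1}=p_s+(1-s)e_j$ within $\varepsilon/3$ of a constant, and would then apply to $\Gamma=\mathbb C$.

The zeros of $p_s'$ can therefore be labeled as continuous, piecewise analytic paths in the Riemann sphere, with extra zeros at infinity when the degree drops. Fix such a labeling. It matches the critical points of $x_{j+1}$ injectively with **predecessors**. A finite predecessor is either a critical point of $x_j$ or a zero of $g'\circ x_j$.

A **cell at time $t$** is a component $U$ of $x_t^{-1}(V_{2r})$ that meets $Y$. It is simply connected, and $x_t$ maps it properly onto a disc, with some degree $\deg U$. So it contains $\deg U$ zeros of $g'\circ x_t$ and $\deg U-1$ critical points of $x_t$.

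**Lemma 8.** *Let $\xi_t$ be a critical point of $x_t$ in a cell $U$. Its successive predecessors $\xi_{t-1},\xi_{t-2},\dots$ are finite, and they reach a zero $\xi_i$ of $g'\circ x_i$ at some time $i<t$. This zero lies in a cell $U'\supset U$ at time $i$. Moreover $x_i(U)\subset V_r$, and $|x_j(\xi_j)-x_j(\theta)|<\rho/2$ for $i\le j\le t$ and $\theta\in U$.*

*Proof.* Put $\Gamma_t=U$. Let $\Gamma_j$ be the union of $\Gamma_{j+1}$ and the path $\xi(s)$ from $\xi(1)=\xi_{j+1}$ to $\xi(0)=\xi_j$. We show by backward induction that the sets $S_j=x_j(\Gamma_j)$ form an $\varepsilon$-chain.

By the induction hypothesis and Lemma 6, $\operatorname{diam}S_{j+1}<\rho/2$. Decrease $s$ from $1$. As long as $x_{j+1}(\xi(s))$ stays within $\varepsilon$ of $x_{j+1}(\xi_{j+1})$, Lemma 7 applies to the set traced so far. The path is then bounded, and $|e_j|\le\varepsilon/3$ on that set. Since $p_s'(\xi(s))=0$,
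$$
\frac d{ds}\,p_s(\xi(s))=e_j(\xi(s)).
$$
Hence $|x_{j+1}(\xi(s))-x_{j+1}(\xi_{j+1})|\le2\varepsilon/3$. By continuity these bounds persist to $s=0$, and $g(S_j)$ is within $\varepsilon$ of $S_{j+1}$.

As $x_0'=1$, the process ends at a zero of some $g'\circ x_i$. Then $S_i$ contains $c$ or $-c$, so $S_i\subset V_r$ by Lemma 6(2). The connected set $\Gamma_i$ thus lies in one cell. The last assertion is the diameter bound of Lemma 6(2). ∎

In every cell of degree $d\ge2$, assign each of its $d$ zeros of $g'\circ x_t$ to one of its $d-1$ critical points, using no critical point more than twice.

Given a critical point $\xi$ in a cell $U$, apply Lemma 8. If $\deg U'\ge2$, continue from the critical point assigned to $\xi_i$. The times decrease, so we finally reach a cell $R\supset U$ of degree one, at some time $t_0$, with $x_{t_0}(U)\subset V_r$. We call $R$ the **root** of $\xi$.

Read forward, the critical points descending from a root form a tree. It starts from the unique zero of $g'\circ x_{t_0}$ in $R$. A vertex has at most three children if it lies in a cell, and at most one otherwise. So at most $3^j$ vertices lie in a cell and have exactly $j$ earlier vertices on their branch lying in cells.

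### E.3 The measure estimate

Let $E_k$ be the set of $\theta\in Y$ whose $k$-th visit to $V_\rho$ is an $L$-crossing. At that time $t$, Lemma 2 gives $\tau_t\ge2L(k-1)$. For large $k$ it follows that $\mathrm d(x_t)\le4^{-k}<r$. Thus $E_k$ splits into parts $E_k(U)$, according to the time $t$ and the cell $U$ at that time containing $\theta$.

Suppose $E_k(U)\ne\emptyset$. Let $R$ be the root of any critical point in $U$, or $R=U$ if $\deg U=1$. Write $|R|$ for the length of $R\cap\mathbb R$. For $\theta\in E_k(U)$ we have $x_{t_0}(\theta)\in V_r$, so the Koebe quarter theorem gives $|x_{t_0}'(\theta)|\ge r/(2|R|)$. The crossing condition then gives $|x_t'(\theta)|\ge r/(2L|R|)$.

The map $x_t$ sends $E_k(U)$ into an interval of length $2\cdot4^{-k}$, at most $\deg U$ to one. Therefore
$$
|E_k(U)|\le\frac{4L}r\,4^{-k}\deg U\cdot|R| .
$$
If $\deg U\ge2$, take the shortest root and use $\deg U\le2(\deg U-1)$. The product $\deg U\cdot|R|$ is then at most twice the sum of the root lengths over the critical points in $U$.

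Consider one of these critical points. By Lemma 8, each earlier vertex on its branch that lies in a cell corresponds to a visit of $\theta$ to $V_\rho$. There are at most $k-1$ such vertices. So, when we sum over all $U$, each root is used at most $1+\sum_{j<k}3^j\le3^k$ times, and
$$
|E_k|\le\frac{8L}r\Bigl(\frac34\Bigr)^k\sum_R|R| .
$$
The sum runs over degree-one cells containing a point of $Y$ with at most $k$ visits to $V_\rho$ up to the time of the cell.

No point $\zeta$ lies in more than $k$ of these cells. Suppose it lies in such cells at times $t_1<\dots<t_n$, and let $\theta$ be the corresponding point of the last one. By Lemmas 7 and 6(2), $|x_{t_j}(\theta)-x_{t_j}(\zeta)|<\rho/2$. So $\theta$ visits $V_\rho$ at every $t_j$, and $n\le k$.

All cells lie in $\mathbb D(0,2)$, so $\sum_R|R|\le4k$. Hence $\sum_k|E_k|<\infty$. Since $\tau_t\to\infty$, every late crossing is a visit to $V_\rho$. Borel–Cantelli now proves Proposition 5. ∎

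## F Shadowing and absolute continuity

*Proof of Proposition 6.* Fix a small $s_*>0$. For $k\in\mathbb N$ put $s_t=e^{-\gamma(\tau_t+k)/5}$. Call $z_0$ **$k$-tame** if $\sum s_t\le s_*$ and, for all $0\le t\le j$,
$$
x_t\in J,\qquad|w_t|\le s_t^4,\qquad\mathrm d(x_t)\ge s_t,\qquad P_{t,j}\ge s_t\lambda_1^{j-t}.
$$
Tame points are $s_*$-admissible. By Proposition 3(1) and Lemma 4, along each trajectory in the statement the point $z_T$ is $\tau_T$-tame for large $T$. It suffices to treat the Borel set of $k$-tame points for a fixed $k$.

*Existence of a shadow.* Put $e_t=x_{t+1}-g(x_t)=O(s_t^8)$ and $R_t(q)=g(x_t+q)-g(x_t)-g'(x_t)q=O(q^2)$. On sequences with $|q_t|\le s_t^4$, consider the equation
$$
q_t=\sum_{j\ge t}\frac{e_j-R_j(q_j)}{g'(x_t)\cdots g'(x_j)} .
$$
The right side is $O(s_t^7)$, and it is a contraction in the norm $\sup_t|q_t|/s_t^4$. Its fixed point gives an exact orbit $y_t=x_t+q_t$ of $g$ in $K$, at the required distance from $z_t$. The map $\pi(z_0)=y_0$ is Borel.

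*Null sets pull back to null sets.* Take two distinct $k$-tame points $z_0,\tilde z_0$ with $w_0=\tilde w_0$. Put $\Delta_t=\tilde x_t-x_t$ and $\hat s_t=\max(s_t,\tilde s_t)$. Let $n\le\infty$ be the first time with $|\Delta_n|>\hat s_n^3$.

For $t<n$, the four points $x_t,\tilde x_t,y_t,\tilde y_t$ lie in an interval of length $3\hat s_t^3$, and one of them has $\mathrm d\ge\hat s_t$. So $g'$ is constant on this interval up to a factor $1+O(\hat s_t^2)$. It follows that $P_{i,j}\ge\frac12\hat s_i\lambda_1^{j-i}$ for $i\le j\le n$, and that
$$
|\tilde y_j-y_j|\le2P_{0,j}|\tilde y_0-y_0|\qquad(j\le n).
$$

By (1),
$$
\tilde w_{t+1}-w_{t+1}=N(x_t)(\tilde w_t-w_t)+O\bigl(\hat s_t^4(|\Delta_t|+|\tilde w_t-w_t|)\bigr).
$$
Lemma 3 bounds the products of $N$, so $|\tilde w_t-w_t|\le\max_{j\le t}|\Delta_j|$. Hence, for $t<n$,
$$
\Delta_{t+1}=g'(x_t)\Delta_t+O\Bigl(\hat s_t^3\max_{j\le t}|\Delta_j|\Bigr).
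$$
Lemma 5, with the sequence $\hat s_t/2$, gives $|\Delta_j|\ge\frac12P_{0,j}|\Delta_0|$ for $j\le n$. In particular $n$ is finite. Also $|\tilde y_n-y_n|\ge|\Delta_n|-2\hat s_n^4\ge|\Delta_n|/2$. Combining these bounds,
$$
|\tilde x_0-x_0|\le8\,|\pi(\tilde z_0)-\pi(z_0)| .
$$
Thus $\pi$ has a Lipschitz inverse on each horizontal line. Enlarging $E$ to a Borel null set, Fubini's theorem shows that $\pi^{-1}(E)$ is null.

*The Lyapunov exponent.* At a tame point, apply Lemma 5 to (3) with $\dot\eta=0$. This gives $\|DF^t\|\ge\frac12s_0\lambda_1^t$. The derivative along the discarded initial part is invertible almost everywhere, so the exponent is positive for the original trajectory as well. ∎

## G Relation to prior work

**Periodic attractors.** Chen and Bruna (2023) prove period-2 convergence for scalar factorization under a positivity assumption. Moon (2026) removes that assumption and treats the rank-1 model for $1<\eta<\sqrt5-1$. This interval is one component of the regular set in Theorem 2(1). The certificate, the convergence to the terminal set and the reduction to the cubic that we use are Moon's, and (2) is the linearization of that certificate at the terminal state. MacDonald and Vidal (2026) obtain period-2 convergence for more general losses, locally and just above the stability threshold.

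**Chaos in gradient descent.** Period doubling and chaos of the reduced dynamics are studied by Chen et al. (2024), Kalra et al. (2025), Ghosh et al. (2025) and Hofmann (2026). Liang and Montúfar (2025) prove positive topological entropy and sensitive dependence near the boundary of the convergence region. Theorem 2(2) concerns a different property: the long-run distribution of almost every trajectory from an explicit open set in the full parameter space.

**Basins and parameter derivatives.** Transverse contraction toward an invariant subspace is a known source of basins of positive measure, but such basins can be riddled (Alexander et al., 1992). Proving full measure is the basin problem, which Benedicks and Viana (2001) solved for Hénon-like attractors. Comparing parameter and phase derivatives, as in Step 3, goes back to parameter-exclusion arguments such as Benedicks and Carleson (1985). Step 4 plays the role of the curve-complexity bounds of Yomdin (1987). Its cost is charged only to returns near the critical points, so long idle periods contribute nothing.
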